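# Stacks in Recurrent Neural Networks: From Attractors to One Non-Periodic Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalinke and Lehmann stated that one-to-one contractions with disjoint ranges simulate the *push* operations of a stack, and that their left inverses simulate the *pop* operations. Their argument rests on three theorems about attractors and addresses. In the first part of this paper we prove both statements in a few lines, for every metric space with at least two points and without using any outside result. The idea is to represent the empty stack by a point that is not periodic under popping.

In the second part we show that exactly these points can represent the empty stack, and that with two or more stack symbols one of two explicit candidates always works. In that case contractivity is not needed.

## Introduction

A recurrent neural network (RNN) with finitely many possible inputs can be viewed as an iterated function system (IFS), with one transformation of the state space for each input symbol [5]. When do these transformations behave like the operations of a stack? For particular affine transformations the answer can be read off from the digits of the state, as in the simulation of Turing machines in [6].

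In [3] Kalinke and Lehmann gave a general criterion. One-to-one contractions with disjoint ranges simulate *push* (their Theorem 3), and their left inverses simulate *pop* (their Theorem 4). The point to be proved is that different stack contents lead to different states. For this they cite three theorems from [1], on the existence of the attractor, on the address map, and on the injectivity of that map. However, those theorems concern complete spaces and infinite sequences, while the criterion concerns arbitrary metric spaces and finite words. For finite words the initial state matters, and it cannot be chosen arbitrarily as the proof in [3] asserts.

Elementary arguments cover parts of the criterion. The closest is due to Tabor [7], [8], who obtains unique addresses for finite words when the initial state lies outside all the ranges.¹ The hypotheses of [3] do not guarantee such a state. The ping-pong lemma for semigroups (e.g., [9], Lemma 2.2) shows that different words give different *transformations*, whereas a stack requires them to differ at one common *point*. Finally, systems of at least two one-to-one maps whose ranges partition the space were studied in [2] and [4] as branching function systems. From [2] (Scholium 2.5) we take the joint left inverse of the maps and the idea of reading symbols along its orbits. For these systems a suitable initial state could also be extracted from the classification by cycles and chains in [4], Section 2.

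Our contribution is a three-sentence argument that supplies the initial state in all cases at once. If every state were periodic under popping, then every state would be periodic under pushing, and a contraction has at most one periodic point. Together with the familiar decoding by repeated popping, this proves the criterion on every metric space with at least two points. The proof needs no limit, no classification and no case distinction.

Section 1 fixes the terminology. Section 2 uses a binary stack to show which details of the formulation in [3] have to be corrected. The proof is in Section 3 and depends on Section 1 only. Section 4 determines the admissible initial states, and Section 5 compares the proof with the earlier ones.

¹ In Tabor's terms, the state lies in the *crest* of a *pooling set*. We quote this formulation from memory, and no proof below depends on it.

## 1 Notions and Notations

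Let $I$ be a finite nonempty set of symbols, $I^*$ the set of finite words over $I$, and $\epsilon$ the empty word. A word is regarded as the content of a stack, with its last symbol on top.

An *IFS* $(\mathbf X,d;\{f_i\mid i\in I\})$ is a family of transformations $f_i:\mathbf X\to\mathbf X$ of a nonempty metric space, which need not be complete. We write $\mathrm{Ran}_f$ for the range of $f$. We call $f$ a *contraction* if there is an $s$ with $0<s<1$ such that $d(f(x),f(y))\le s\,d(x,y)$ for all $x,y$. The iterates $f^n$, $n\ge1$, of a contraction are contractions, so none of them fixes two distinct points.

Let $R$ be a map from a subset of $\mathbf X$ to $\mathbf X$. A point $x$ is *periodic* for $R$ if $R^n(x)$ is defined and equals $x$ for some $n\ge1$.

The following definition spells out the notion of simulation used in the proofs of [3].

**Definition 1.** Transformations $f_i$ *simulate push* if there is a one-to-one map $\phi:I^*\to\mathbf X$ with
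$$f_i(\phi(w))=\phi(wi)\qquad(w\in I^*,\ i\in I).\tag{1}$$
Transformations $g_i$ *simulate pop* if there is a one-to-one map $\phi:I^*\to\mathbf X$ with
$$g_i(\phi(wi))=\phi(w)\qquad(w\in I^*,\ i\in I).\tag{2}$$

For each *initial state* $e\in\mathbf X$, exactly one map satisfies (1) and sends $\epsilon$ to $e$, namely
$$\phi_e(w_1\ldots w_n)=f_{w_n}(\ldots f_{w_1}(e)\ldots).$$
So the $f_i$ simulate push iff some $\phi_e$ is one-to-one.

## 2 Examining a Binary Stack

Let $\mathbf X=[0,1]$, $I=\{a,b\}$ and
$$f_a(x)=\frac x3,\qquad f_b(x)=\frac{x+2}3 .$$
These are one-to-one contractions with disjoint ranges. In [3] such maps are called bijective. This must mean bijective onto their ranges, since two surjections cannot have disjoint ranges. Three further details need attention.

*The initial state is not arbitrary.* For $e=0$, all the words $\epsilon,a,aa,\ldots$ are sent to $0$. A proof of the criterion therefore has to produce a suitable $e$.

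*The inverse relation is needed on the whole space.* Condition (i) of Theorem 4 in [3] is printed as $g_i(f_i(x))=x$ for $x\in\mathrm{Ran}_{f_i}$, where $f_i$ is our name for their $g_i^{-1}$. The proof given there applies it regardless of the top symbol of the stack, and Section 4 of [3] states it on the whole domain. We do the same, because the printed version does not suffice. In our example it is satisfied by
$$g_a(x)=\min(3x,\tfrac13),\qquad g_b(x)=\max(3x-2,\tfrac23).$$
These two maps have no value in common, yet (2) demands $g_a(\phi(a))=\phi(\epsilon)=g_b(\phi(b))$.

*The one-point space must be excluded.* With a single symbol it satisfies the hypotheses of [3], but it cannot hold a stack. For $|I|\ge2$ the disjointness of the ranges already excludes it.

## 3 Simulating Stacks by Iterated Function Systems

**Theorem 2** (Theorem 3 of [3]). *Let $(\mathbf X,d;\{f_i\mid i\in I\})$ be an IFS on a space with at least two points. The $f_i$ simulate push if*

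*(i) each $f_i$ is a one-to-one contraction, and*

*(ii) the sets $\mathrm{Ran}_{f_i}$ are pairwise disjoint.*

*Proof.* A point of $\bigcup_i\mathrm{Ran}_{f_i}$ equals $f_i(x)$ for exactly one pair $(i,x)$. On this union we may therefore define
$$R(f_i(x))=x,\qquad \mathrm{top}(f_i(x))=i.\tag{3}$$

Some point $e\in\mathbf X$ is not periodic for $R$. Otherwise $\mathbf X$ splits into finite cycles of $R$, so $R$ is a permutation of $\mathbf X$ and (3) forces $f_i=R^{-1}$. Two distinct points are then fixed by a common iterate $f_i^n$ with $n\ge1$, which is impossible for a contraction.

Now let $x=\phi_e(w_1\ldots w_n)$. By (3), $R^k(x)=\phi_e(w_1\ldots w_{n-k})$ for $0\le k\le n$. So the orbit of $x$ under $R$ reaches $e$ after $n$ steps, and not earlier, because $e$ is not periodic. Hence $x$ determines $n$, and with it the symbols $w_{n-k}=\mathrm{top}(R^k(x))$ for $0\le k<n$. Thus $\phi_e$ is one-to-one. □

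**Theorem 3** (Theorem 4 of [3]). *Let $(\mathbf X,d;\{g_i\mid i\in I\})$ be an IFS on a space with at least two points. The $g_i$ simulate pop if there are transformations $f_i:\mathbf X\to\mathbf X$ such that*

*(i) $g_i(f_i(x))=x$ for all $x\in\mathbf X$ and $i\in I$,*

*(ii) each $f_i$ is a one-to-one contraction, and*

*(iii) the sets $\mathrm{Ran}_{f_i}$ are pairwise disjoint.*

*Moreover, the same map $\phi$ serves for push and for pop.*

*Proof.* Take $\phi$ from Theorem 2. Then $g_i(\phi(wi))=g_i(f_i(\phi(w)))=\phi(w)$. □

## 4 Choosing the Initial State of a Network

To run a network as a stack, one has to know where to start it. The map $R$ answers this question as well. For branching function systems the following facts are implicit in the description of components in [4].

**Theorem 4.** *Let $f_i$, $i\in I$, be one-to-one transformations of a nonempty set $\mathbf X$ with pairwise disjoint ranges, and define $R$ by (3).*

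*(i) The map $\phi_e$ is one-to-one iff $e$ is not periodic for $R$.*

*(ii) For every $y\in\mathbf X$ and distinct $a,b\in I$, at least one of $f_a(y)$ and $f_b(y)$ is not periodic for $R$.*

*In particular, if $|I|\ge2$ then Theorems 2 and 3 hold without contractivity.*

*Proof.* (i) If $e$ is not periodic, the last paragraph of the proof of Theorem 2 applies, since it does not use the metric. Conversely, let $R^n(e)=e$ with $n\ge1$. Every $x$ in the domain of $R$ satisfies $x=f_{\mathrm{top}(x)}(R(x))$. Using this $n$ times gives a word $w$ of length $n$ with $\phi_e(w)=e=\phi_e(\epsilon)$.

(ii) If both points were periodic, some $R^n$ with $n\ge1$ would fix both. Then
$$f_a(y)=R^n(f_a(y))=R^{n-1}(y)=R^n(f_b(y))=f_b(y),$$
although the ranges are disjoint.

For $|I|\ge2$, parts (i) and (ii) give a one-to-one $\phi_e$, and the proof of Theorem 3 is unchanged. □

As an example, let $\mathbf X$ be the set of rationals in $(0,1)$ whose reduced denominator is not a power of 2. Let $f_a(x)=x/2$ and $f_b(x)=(x+1)/2$, so that $R(x)=2x \bmod 1$. The hypotheses of Theorem 2 hold, but the usual ways of setting up a stack are unavailable:

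- The ranges cover $\mathbf X$, so no state lies outside them.
- Neither map has a fixed point in $\mathbf X$ that could stand for an infinite run of blank symbols.
- On the completion $[0,1]$, where the attractor exists, the ranges are no longer disjoint.

Theorem 4 with $y=1/3$ offers the candidates $1/6$ and $2/3$. The second is periodic, so $e=1/6$ represents the empty stack.

For an RNN we obtain the following test. Suppose that two or more input symbols map a nonempty set of states into itself, one-to-one and with pairwise disjoint ranges. Then these inputs perform push operations from a suitable initial state, whatever the activation functions are. The contractivity test in Procedure 1 of [3] is not required for this conclusion.

## 5 Discussion

We proved the stack criterion of [3], with the corrections shown to be necessary in Section 2, directly from the definitions. Compared with [3], the proof dispenses with the attractor, the space of infinite addresses and the address map, and hence with completeness. When a state outside all ranges is given, it is trivially non-periodic, and our decoding step is in substance the known argument for the setting of [7], [8]. The preceding step removes that assumption, and does so without the structure theory of [2], [4].

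The metric enters only through the fact that a contraction has at most one periodic point. By Theorem 4 even this matters only for a single symbol, that is, for a counter. There some such condition is unavoidable, as the identity map shows. As in [3], all statements concern exact states, and we make no claim about rounding errors.
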